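# The Switch Dimension: An Exact PAC Criterion for Scenario Decision Making with Side Constraints and Batch Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A scenario decision algorithm turns sampled constraints into a decision that satisfies them. It is PAC if, given enough i.i.d. samples, the decision is also likely to satisfy a new constraint. Outside special classes of algorithms, the known combinatorial criteria for this property are either necessary or sufficient, but not both.

This paper gives an exact criterion, valid for every scenario decision algorithm, for a strengthened PAC property. In this property, the guarantee must hold whatever deterministic side constraints are added, and the samples may come in independent, non-identically distributed batches of bounded size. We prove that an algorithm is strongly PAC in this sense if and only if its *$k$-switch dimension* is finite for every $k$. We also prove a zero–one law: either the worst-case risk decays polynomially for every batch size, or bounded batches can keep it arbitrarily close to one at all sample sizes.

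Two further theorems concern the ordinary PAC property. First, a permutation-invariant algorithm is PAC if its internal growth, taken uniformly over side constraints, is $O(r^m)$ for some $r<3^{1/3}\approx1.44$. This fails for every $r>3/2$. Second, for stable permutation-invariant algorithms whose constraints are closed under intersection, the PAC property, the strong PAC property, slow internal growth and bounded compression are all equivalent.

## 1 Introduction

When the constraints of a design problem are random and their law is unknown, a common approach is to collect examples of them, called *scenarios*, and to choose a decision that satisfies all the examples. The probability that this decision violates a new constraint is its *risk*. The procedure is *PAC* (probably approximately correct) if the risk tends to zero with the number of scenarios, uniformly over the unknown law.

Three combinatorial properties are known to imply the PAC property: finite VC dimension (Alamo et al., 2009), compression (Campi & Garatti, 2008; Margellos et al., 2015), and slow internal growth (Berger & Jungers, 2026), which contains the other two. A fourth, finite dVC dimension, is necessary but not sufficient (Berger & Jungers, 2025). The underlying goal is a counterpart of the fundamental theorem of PAC learning. Such a theorem would identify a finite pattern that makes an algorithm fail, and that every failing algorithm contains. Berger & Jungers (2026) obtain one for stable monotone algorithms. Scenario optimization, however, is rarely monotone.

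In this paper, we prove such a theorem for all scenario decision algorithms, after strengthening the PAC property in two ways (Section 2). The input may contain arbitrary deterministic side constraints, and the scenarios may arrive in independent batches of bounded size, each with its own law. This covers stratified sampling and overlapping windows cut from one noise trajectory. Algorithms of finite VC dimension and finite-dimensional convex scenario programs have this *strong PAC* property.

The pattern is a set of constraints, each of which can be switched between satisfied and violated by editing its own $k$ entries of the input. The largest size of such a set is the *$k$-switch dimension* (Section 3). Our results are the following.

- An algorithm is strongly PAC if and only if all its switch dimensions are finite, and its risk then decays polynomially. Otherwise, bounded batches can keep its risk arbitrarily close to one (Section 4). No stability, symmetry or monotonicity is assumed.
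- For the ordinary PAC property, the internal growth need not be slow. For permutation-invariant algorithms, one inequality at one sample size is enough, provided that it holds for all side constraints. The critical exponential base lies between $3^{1/3}$ and $3/2$ (Section 5).
- For stable permutation-invariant algorithms whose constraints are closed under intersection, the ordinary and strong PAC properties coincide. Both are equivalent to slow internal growth and to bounded compression (Section 6). This gives the converse sought by Berger & Jungers (2026) for scenario optimization with arbitrary joint constraints, convex or not.

Section 7 gives examples that mark the limits of these theorems. For general algorithms and the *ordinary* PAC property, our criterion is sufficient but not necessary.

### Related works

The closest works are Berger & Jungers (2025; 2026). The switch dimension modifies their dVC and $k$-VC dimensions by allowing side constraints and by giving each shattered constraint its own input positions. Counting only the outputs that an algorithm can produce from a given sample also appears in the algorithmic luckiness framework of Herbrich & Williamson (2002).

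For stable algorithms, there are sharp bounds in terms of the size of a compressed sample (Campi & Garatti, 2023; Calafiore, 2026). The latter paper also meets a hypergraph Turán problem, in determining a tail probability under bounded compression. Helly numbers give sufficient sample sizes in De Loera et al. (2018), and govern the rates of proper learning in Bousquet et al. (2020). Section 6 shows that, for joint constraints, such a Helly-type property cannot be avoided.

Generalization has exact descriptions through average stability (Shalev-Shwartz et al., 2010) and leave-one-out information (Haghifam et al., 2022). These involve the limit of an expectation, whereas our criterion excludes a finite pattern. Exchanging entries between two samples is a standard device, used for instance by Steinke & Zakynthinou (2020). We combine it with the box theorem of Erdős (1964), a theorem that also plays a role in higher-arity VC theory (Chernikov et al., 2019).

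**Notation.** We write $[m]=\{1,\dots,m\}$. The set of finite tuples over $X$ is $X^*$, and $(\boldsymbol z,\boldsymbol x)$ denotes concatenation. The parameters $k$, $d$ and $m$ are positive integers. All sets and functions that we integrate are assumed measurable.

## 2 Problem statement

### 2.1 Scenario decision algorithms

We use the abstract setting of Berger & Jungers (2026). There is a set $X$ of constraints, and a decision is identified with the set of constraints that it satisfies.

**Definition 1.** A *scenario decision algorithm* is a map $A:X^*\to2^X$ that is *consistent*: every entry of $\boldsymbol x$ belongs to $A(\boldsymbol x)$. It is *PAC* if for all $\epsilon,\delta\in(0,1)$ there is $N$ such that
$$\mu^m(\{\boldsymbol x:1-\mu(A(\boldsymbol x))>\epsilon\})\le\delta$$
for all $m\ge N$ and all probability measures $\mu$ on $X$.

### 2.2 Side constraints and batches

**Definition 2.** A *$(k,m)$-source* consists of:

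- a length $n$ and disjoint nonempty sets $I_1,\dots,I_m\subseteq[n]$ of size at most $k$, called *batches*;
- a probability measure $\nu_j$ on $X^{I_j}$ for each $j\in[m]$;
- a fixed constraint, called a *side constraint*, at each remaining position.

The source produces $\boldsymbol x\in X^n$ by drawing the batches independently. The *risk* of the resulting decision is
$$V(\boldsymbol x)=\frac1m\sum_{j=1}^m\nu_j(\{\boldsymbol b:\text{some entry of }\boldsymbol b\text{ is not in }A(\boldsymbol x)\}).$$
We let $R_k(m)$ be the supremum of $\mathbb E\,V(\boldsymbol x)$ over all $(k,m)$-sources.

Thus $V$ is the probability of failing on a fresh copy of a random batch. The probability of violating a random entry of that copy lies between $V/k$ and $V$.

**Definition 3.** The algorithm $A$ is *strongly PAC* if $\lim_{m\to\infty}R_k(m)=0$ for every $k$.

Since $0\le V\le1$, this is equivalent to the corresponding $(\epsilon,\delta)$ statement.

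**Example 1 (Independent scenarios).** With $k=1$, no side constraints and $\nu_j=\mu$, we have $V(\boldsymbol x)=1-\mu(A(\boldsymbol x))$. Hence every strongly PAC algorithm is PAC. Taking the $\nu_j$ to be the conditional laws of $\mu$ on $m$ strata of equal probability gives stratified sampling, with the same risk. ◁

**Example 2 (Overlapping windows).** Let $w_1,w_2,\dots$ be i.i.d. disturbances, and let $x_t=\phi(w_t,\dots,w_{t+\ell-1})$ have law $\mu$. Cut the first $(2\ell-1)m$ scenarios into $m$ consecutive batches of size $2\ell-1$. Condition on the disturbances that enter none of the middle scenarios of these batches. The batches are then independent, and each middle scenario still has law $\mu$. Therefore $\mathbb E[1-\mu(A(\boldsymbol x))]\le R_{2\ell-1}(m)$. ◁

**Problem 1.** Characterize the strongly PAC algorithms combinatorially, and find conditions under which every PAC algorithm is strongly PAC.

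### 2.3 Symmetry and stability

The following assumptions are not used in Sections 3 and 4.

**Definition 4.** The algorithm $A$ is *symmetric* if its output is invariant under permutations of the input. It is *stable* if $y\in A(\boldsymbol x)$ implies $A(\boldsymbol x,y)=A(\boldsymbol x)$.

Scenario optimization has both properties when the cost and the tie-breaking order are fixed and the optimum always exists.

A stable symmetric algorithm ignores repetitions, so we may write $A(F)$ for a finite set $F$. Adding constraints one at a time gives
$$G\subseteq F\subseteq A(G)\quad\Longrightarrow\quad A(F)=A(G).\tag{1}$$
This is the locality axiom of violator spaces (Gärtner et al., 2008).

For such an algorithm, call a finite set $G$ *irreducible* if $x\notin A(G\setminus\{x\})$ for all $x\in G$. By (1), deleting a constraint for which this fails leaves the output unchanged. Hence every finite set has an irreducible subset with the same output. We say that $A$ has *bounded compression* if its irreducible sets have bounded size.

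## 3 The switch dimension

A switch is a small group of input positions with two possible contents, called "off" and "on".

**Definition 5.** A *system of $d$ switches of width $k$* consists of two tuples $\boldsymbol u,\boldsymbol v\in X^n$, disjoint sets $I_1,\dots,I_d\subseteq[n]$ of size at most $k$, and a position $i_j\in I_j$ for each $j$. The constraint $s_j=v_{i_j}$ is the *marked constraint* of switch $j$.

For $T\subseteq[d]$, let $\boldsymbol u^T$ agree with $\boldsymbol v$ on $\bigcup_{j\in T}I_j$ and with $\boldsymbol u$ elsewhere. The system is *shattered* by $A$ if, for all $T\subseteq[d]$ and $j\in[d]$,
$$s_j\in A(\boldsymbol u^T)\iff j\in T.$$
The *$k$-switch dimension* $\mathrm{sd}_k(A)$ is the supremum of the number of switches in a shattered system of width $k$, and is $0$ if there is no such system.

The implication from right to left always holds, by consistency. The marked constraints of a shattered system are distinct. Leaving some switches permanently off gives a smaller shattered system.

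**Example 3.** Let $X=\mathbb N$ and $A(\boldsymbol x)=\bigcup_i(\{0,\dots,x_i\}\cup\{2^{x_i}\})$. If two switches have marked constraints $s_1<s_2$, then turning on the second one makes the decision satisfy $s_1$. Hence $\mathrm{sd}_k(A)\le1$ for every $k$. ◁

Large shattered systems prevent the strong PAC property.

**Proposition 1.** *If $\mathrm{sd}_k(A)\ge m$, then $R_k(m)\ge1/4$.*

*Proof.* Use $m$ shattered switches as batches, each on with probability $1/2$, and the other entries of $\boldsymbol u$ as side constraints. With probability $1/4$, switch $j$ is off in the sample and on in its fresh copy. That copy then contains the violated constraint $s_j$. □

## 4 Finite switch dimension is equivalent to strongly PAC

Our main result says that shattered switches are the only obstruction.

**Theorem 1.** *For every scenario decision algorithm $A$, the following are equivalent:*

1. *$A$ is strongly PAC;*
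2. *$\mathrm{sd}_k(A)<\infty$ for every $k$;*
3. *for every $k$, there is $\alpha>0$ such that $R_k(m)=O(m^{-\alpha})$;*
4. *$\sup_k\inf_mR_k(m)<1$.*

*Moreover, for any fixed $k$ and $d$, if $\mathrm{sd}_{2k}(A)<d$, then every $(k,m)$-source satisfies*
$$\mathbb E\,V(\boldsymbol x)^d\le4k^d\,m^{-1/2^d}.\tag{2}$$

Markov's inequality and the case $k=1$ give a criterion for the ordinary PAC property that involves a single integer.

**Corollary 1.** *If $\mathrm{sd}_2(A)<d$, then $A$ is PAC, and any $N\ge(4/(\delta\epsilon^d))^{2^d}$ is suitable in Definition 1.*

**Remark 1.** Suppose that, for each batch size, some sample size guarantees an expected risk of at most $0.99$. By Theorem 1, the risk then tends to zero polynomially. In contrast with boosting (Schapire, 1990), the conclusion concerns the original algorithm.

### Proof of Theorem 1

We first show that a large risk makes many $d$-tuples of scenarios violated when their batches are resampled. We then find a product structure among these tuples, and finally turn that structure into switches.

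Fix a $(k,m)$-source and an integer $d$. Let $\Omega=I_1\cup\dots\cup I_m$. Let $\pi$ be the law of a uniformly chosen position in a uniformly chosen batch.

Take two outputs $\boldsymbol x,\boldsymbol y$ of the source. For $\boldsymbol a=(a_1,\dots,a_d)\in\Omega^d$, let $\boldsymbol x[\boldsymbol a]$ agree with $\boldsymbol y$ on the batches containing $a_1,\dots,a_d$, and with $\boldsymbol x$ elsewhere. Call $\boldsymbol a$ *exposed* if its entries lie in distinct batches and
$$x_{a_i}\notin A(\boldsymbol x[\boldsymbol a])\qquad\text{for all }i\in[d].$$
Let $E(\boldsymbol x,\boldsymbol y)$ be the set of exposed tuples.

**Lemma 1.** *There are $\boldsymbol x,\boldsymbol y$ such that*
$$\pi^d(E(\boldsymbol x,\boldsymbol y))\ge k^{-d}\,\mathbb EV^d-\frac{d^2}{2m}.$$

*Proof.* Let $p_a(\boldsymbol x)$ be the probability that entry $a$ of a fresh output of the source is not in $A(\boldsymbol x)$. A union bound within each batch gives $\sum_a\pi(a)p_a(\boldsymbol x)\ge V(\boldsymbol x)/k$.

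Draw $\boldsymbol x$ and $\boldsymbol y$ independently. Suppose that the $a_i$ lie in distinct batches. Then $\boldsymbol x[\boldsymbol a],x_{a_1},\dots,x_{a_d}$ are independent, and $\boldsymbol x[\boldsymbol a]$ has the same law as $\boldsymbol x$. Hence
$$\Pr[\boldsymbol a\text{ is exposed}]=\mathbb E\prod_{i=1}^dp_{a_i}(\boldsymbol x).$$
The other tuples $\boldsymbol a$ have $\pi^d$-measure at most $\binom d2/m$. Averaging over $\boldsymbol a$ gives
$$\mathbb E\,\pi^d(E(\boldsymbol x,\boldsymbol y))\ge\mathbb E\Big(\sum_a\pi(a)p_a(\boldsymbol x)\Big)^d-\frac{d^2}{2m}.$$
Some pair $(\boldsymbol x,\boldsymbol y)$ achieves at least this average. □

For an integer $q\ge2$, a *$q$-box* in a set $E\subseteq\Omega^d$ is an array of positions $(a_{i,t})_{i\in[d],t\in[q]}$, lying in $qd$ distinct batches, such that
$$(a_{1,t_1},\dots,a_{d,t_d})\in E\qquad\text{for all }(t_1,\dots,t_d)\in[q]^d.$$
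The next lemma is a form of the theorem of Erdős (1964). We include the standard proof.

**Lemma 2.** *If $E\subseteq\Omega^d$ contains no $q$-box, then*
$$\pi^d(E)\le\Big(\frac{q^2d^2}{2m}\Big)^{1/q^d}.$$

*Proof.* Draw all the $a_{i,t}$ independently from $\pi$. For $0\le i\le d$, put
$$F_i=\prod_{t_1,\dots,t_i\in[q]}\mathbf 1_E(a_{1,t_1},\dots,a_{i,t_i},a_{i+1,1},\dots,a_{d,1}).$$
Then $\mathbb EF_0=\pi^d(E)$. Conditionally on all variables outside row $i$, the variable $F_i$ is a product of $q$ independent copies of $F_{i-1}$. Jensen's inequality gives $\mathbb EF_i\ge(\mathbb EF_{i-1})^q$, so that $\mathbb EF_d\ge\pi^d(E)^{q^d}$.

If there is no $q$-box, then $F_d=1$ forces two of the $qd$ positions into the same batch. This has probability at most $\binom{qd}2/m$. □

**Lemma 3.** *If $E(\boldsymbol x,\boldsymbol y)$ contains a $q$-box, then $R_{qk}(d)\ge1-1/q$. If $q=2$, then also $\mathrm{sd}_{2k}(A)\ge d$.*

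*Proof.* Let $I'_i$ be the union of the batches containing $a_{i,1},\dots,a_{i,q}$. These $d$ sets are disjoint and have size at most $qk$.

Define a $(qk,d)$-source with batches $I_i'$, taking the other entries of $\boldsymbol x$ as side constraints. To fill $I'_i$, choose $t_i\in[q]$ uniformly. Use $\boldsymbol y$ on the original batch containing $a_{i,t_i}$, and $\boldsymbol x$ on the rest of $I'_i$.

The output is $\boldsymbol x[a_{1,t_1},\dots,a_{d,t_d}]$, so the decision violates $x_{a_{i,t_i}}$ for every $i$. A fresh copy of batch $i$ contains this constraint whenever its index differs from $t_i$. The risk is therefore always at least $1-1/q$.

For $q=2$, take the sets $I'_i$ as switches, with
$$\boldsymbol u=\boldsymbol x[a_{1,1},\dots,a_{d,1}],\qquad\boldsymbol v=\boldsymbol x[a_{1,2},\dots,a_{d,2}].$$
Mark position $a_{i,1}$ in switch $i$, so that $s_i=x_{a_{i,1}}$. The tuple $\boldsymbol u^T$ corresponds to choosing $t_i=2$ for $i\in T$ and $t_i=1$ otherwise. That choice is exposed, so $s_i\notin A(\boldsymbol u^T)$ for all $i\notin T$. The system is shattered. □

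*Proof of Theorem 1.* Assume $\mathrm{sd}_{2k}(A)<d$. By Lemma 3, no set $E(\boldsymbol x,\boldsymbol y)$ contains a $2$-box. Lemmas 1 and 2 give
$$k^{-d}\,\mathbb EV^d\le\Big(\frac{2d^2}m\Big)^{1/2^d}+\frac{d^2}{2m}.$$
If $m\ge2d^2$, the second term is at most the first. Otherwise the first term exceeds $1$, while the left-hand side is at most $1$. In both cases the left-hand side is at most twice the first term. Since $2d^2\le2^{2^d}$, inequality (2) follows.

By Jensen's inequality, (2) yields 2 ⇒ 3. The implications 3 ⇒ 1 ⇒ 4 are immediate, and 1 ⇒ 2 is Proposition 1.

It remains to prove 4 ⇒ 1. Suppose that $A$ is not strongly PAC. Then there are $k$ and $\epsilon>0$ such that $(k,m)$-sources with $\mathbb EV\ge\epsilon$ exist for arbitrarily large $m$. Fix $q$ and $d$. Lemma 1 gives sets of exposed tuples of measure at least $(\epsilon/k)^d-d^2/(2m)$. For large $m$, these contain a $q$-box by Lemma 2. Lemma 3 then gives $R_{qk}(d)\ge1-1/q$. As $d$ and $q$ were arbitrary, statement 4 fails. □

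## 5 Connections with other PAC criteria

### 5.1 VC dimension and compression

The VC dimension of $A$ is that of the family $\{A(\boldsymbol x):\boldsymbol x\in X^*\}$. Its *internal growth function* (Berger & Jungers, 2026) is
$$\tau(m)=\max_{|S|\le m}\big|\{A(\boldsymbol x)\cap S:\boldsymbol x\in S^*\}\big|.$$
The internal growth is *slow* if $\tau(m)=O(r^m)$ for every $r>1$. We also need a version that allows side constraints.

**Definition 6.** The *uniform internal growth function* of $A$ is
$$\tau^+(m)=\max_{\boldsymbol z\in X^*}\ \max_{|S|\le m}\big|\{A(\boldsymbol z,\boldsymbol x)\cap S:\boldsymbol x\in S^*\}\big|.$$

We call the sets counted here *traces* on $S$. Note that $\tau(m)\le\tau^+(m)\le2^m$.

**Proposition 2.** *The following hold.*

1. *For every $k$, $\mathrm{sd}_k(A)$ is at most the VC dimension of $A$.*
2. *If $A$ is symmetric and $\mathrm{sd}_k(A)\ge d$, then $\tau^+(2kd)\ge2^d$.*
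3. *If $A$ is stable and symmetric, and its irreducible sets have size at most $h$, then $\tau^+(m)\le(m+1)^h$.*

*In particular, algorithms of finite VC dimension and stable symmetric algorithms with bounded compression are strongly PAC.*

*Proof.* 1) The marked constraints of a shattered system are shattered in the VC sense.

2) Given a shattered system, let $\boldsymbol z$ list the entries of $\boldsymbol u$ outside the switches. Let $S$ contain the entries of $\boldsymbol u$ and $\boldsymbol v$ inside them. Then $|S|\le2kd$, and the $2^d$ inputs $\boldsymbol u^T$ give distinct traces on $S$.

3) Let $K$ be a finite set of side constraints and $F\subseteq S$. Take an irreducible $G\subseteq K\cup F$ with the same output as $K\cup F$. By (1), $A(K\cup F)=A(K\cup(G\cap F))$. Thus every trace comes from a subset of $S$ of size at most $h$.

The last assertion follows from Theorem 1, because $2^d\le(2kd+1)^h$ fails for large $d$. □

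**Remark 2.** Slow internal growth and the strong PAC property are incomparable.

The algorithm in Example 3 is strongly PAC. However, with $B=\{m,\dots,2m-1\}$ and $S=B\cup\{2^b:b\in B\}$, different subsets of $B$ give different traces on $S$. Hence $\tau(2m)\ge2^m$.

Conversely, the two-stage program in Berger & Jungers (2026, Example 9) has slow internal growth. The proof of their Proposition 6(ii) shows that its $1$-switch dimension is infinite. Use the first-stage constraints there as side constraints, and let each switch replace a copy of one of them by a second-stage constraint.

### 5.2 Exponential internal growth can be enough

The box argument also shows how fast $\tau^+$ may grow while still guaranteeing the ordinary PAC property.

**Theorem 2.** *(a) Let $A$ be symmetric, and suppose that $\tau^+(qd)<q^d$ for one pair of integers $q\ge2$, $d\ge1$. Then, for all $\mu$, all $\boldsymbol z\in X^*$ and all $m$,*
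$$\mathbb E_{\boldsymbol x\sim\mu^m}\big[(1-\mu(A(\boldsymbol z,\boldsymbol x)))^d\big]\le\Big(\frac{q^2d^2}{2m}\Big)^{1/q^d}+\frac{d^2}{2m}.$$
*In particular, a symmetric algorithm is PAC if $\tau^+(m)=O(r^m)$ for some $r<3^{1/3}$.*

*(b) There is a scenario optimization algorithm that is not PAC and satisfies $\tau^+(m)\le(2m+4)(3/2)^m$ for all $m$.*

*Proof.* Part (b) is proved in Section 7.1.

For (a), draw $x_1,\dots,x_{m+d}$ independently from $\mu$. Let $\pi$ be uniform on $[m+d]$, with each position forming its own batch. Let $E$ consist of the tuples $(a_1,\dots,a_d)$ of distinct positions such that the decision computed from $\boldsymbol z$ and the other $m$ scenarios violates every $x_{a_i}$.

For distinct positions, the probability of belonging to $E$ is exactly the moment to be bounded. Hence that moment is at most $\mathbb E\,\pi^d(E)+d^2/(2m)$. By Lemma 2, it suffices to show that $E$ never contains a $q$-box.

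Suppose that it contains one. Let $S$ be the set of constraints at the positions of the box, and append all other scenarios to $\boldsymbol z$. For $(t_1,\dots,t_d)\in[q]^d$, run $A$ on these side constraints and on the $x_{a_{i,t}}$ with $t\ne t_i$. By symmetry and consistency, $x_{a_{i,t}}$ is violated exactly when $t=t_i$. We obtain $q^d$ distinct traces on $S$, contradicting $\tau^+(qd)<q^d$.

For the last assertion of (a), take $q=3$ and $d$ large. □

**Remark 3.** Uniformity over side constraints is needed. Let $X=\{1,2,\dots\}$ and fix $L\ge1$. If $F$ is the set of input constraints, output $F\cup\{x:x>|F|/L\}$. Then $\tau(m)\le2^{m/L}$.

Now draw $m$ scenarios uniformly from $[m]$. The probability that $|F|\ge m/2$ tends to one, and each constraint is unsampled with probability tending to $1/e$. The expected risk is thus at least $1/(2eL)-o(1)$. No bound on $\tau$ alone with an exponential base larger than one implies PAC.

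## 6 When is every PAC algorithm strongly PAC?

In many problems, one scenario may impose any finite number of requirements at once, such as a list of inequalities or several obstacles. The constraints are then closed under intersection, as are convex constraints. In the abstract setting, this takes the following form.

**Definition 7.** The algorithm $A$ has *joint constraints* if for all $x,y\in X$ there is $x\wedge y\in X$ such that, for every $\boldsymbol z\in X^*$,
$$x\wedge y\in A(\boldsymbol z)\iff\{x,y\}\subseteq A(\boldsymbol z).$$

**Theorem 3.** *For a stable symmetric algorithm $A$ with joint constraints, the following are equivalent:*

1. *$A$ is PAC;*
2. *$A$ is strongly PAC;*
3. *$A$ has slow internal growth;*
4. *$\tau(m)<2^m$ for some $m$;*
5. *$A$ has bounded compression.*

Statement 4 says that the dVC dimension is finite. The proof rests on the following lemma, which turns a large irreducible set into a set shattered without side constraints.

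**Lemma 4.** *Let $A$ be as in Theorem 3, without bounded compression. For every $d$, there is a set $S$ of $d$ constraints such that $A(F)\cap S=F$ for all $F\subseteq S$.*

*Proof.* Put $\ell=2^d-1$. Take a sufficiently large irreducible set $G$, and order it linearly. For $D\subseteq G$, let
$$C(D)=D\setminus A(G\setminus D).$$
These are the deleted constraints that become violated when $D$ is deleted.

1) *Two properties of $C$.* By (1),
$$x\in D\setminus C(D)\quad\Longrightarrow\quad C(D\setminus\{x\})=C(D).\tag{3}$$
Also, $C(D)\ne\emptyset$ whenever $D\ne\emptyset$. Otherwise, (1) would give $A(G\setminus\{x\})=A(G\setminus D)\ni x$ for any $x\in D$, contrary to irreducibility.

2) *A homogeneous subset.* Color each $D$ of size at most $2\ell$ by the set of ranks that the elements of $C(D)$ have within $D$. Apply Ramsey's theorem (Ramsey, 1930) once for each size. If $G$ is large enough, we obtain $P=\{p_1<\dots<p_{2\ell}\}\subseteq G$ on whose subsets the color depends only on the size.

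We claim that, for nonempty $D\subseteq P$, the set $C(D)$ contains $\min D$ or $\max D$. If not, (3) gives
$$C(D\setminus\{\min D\})=C(D)=C(D\setminus\{\max D\}).$$
The ranks of this nonempty set within $D\setminus\{\min D\}$ are one less than its ranks within $D\setminus\{\max D\}$. These two sets have the same size but different colors, a contradiction.

3) *The constraints.* List the nonempty subsets of $[d]$ as $M_1,\dots,M_\ell$, in order of nonincreasing size. Give the label $M_i$ to both $p_i$ and $p_{2\ell+1-i}$. For $j\in[d]$, let $B_j$ consist of $G\setminus P$ and the elements of $P$ whose label contains $j$. Let $s_j$ be the conjunction of the constraints in $B_j$.

For $T\subseteq[d]$, we have
$$A(\{s_j:j\in T\})=A\Big(\bigcup_{j\in T}B_j\Big).$$
Indeed, by (1), both sides equal the output on the union of the two inputs.

4) *Shattering.* Let $T\subsetneq[d]$ be nonempty, and write $[d]\setminus T=M_i$. Then $\bigcup_{j\in T}B_j=G\setminus D$, where $D$ consists of the elements of $P$ whose label is contained in $M_i$. Proper subsets of $M_i$ come later in the list, so the extreme elements of $D$ are $p_i$ and $p_{2\ell+1-i}$. By step 2, one of them is violated. It belongs to $B_j$ for every $j\notin T$, so each such $s_j$ is violated.

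Finally, consider $T=\emptyset$. Applying step 2 to $D=P$ shows that $A(G\setminus P)$ contains no $s_j$. If $s_j\in A(\emptyset)$, then $G\setminus P\subseteq B_j\subseteq A(\emptyset)$. By (1), $A(G\setminus P)=A(\emptyset)\ni s_j$, a contradiction.

Together with consistency, this shows that $S=\{s_1,\dots,s_d\}$ has $d$ elements and the required property. □

*Proof of Theorem 3.* Proposition 2 gives 5 ⇒ 2 and 5 ⇒ 3. The implications 2 ⇒ 1 and 3 ⇒ 4 are immediate.

If 5 fails, Lemma 4 gives $\tau(d)=2^d$ for all $d$, so 4 fails. Moreover, take $\mu$ uniform on a set of size $2m$ provided by that lemma. The risk after $m$ samples is always at least $1/2$, so 1 fails too. □

**Remark 4.** For algorithms as in Theorem 3, no slow rates occur: a PAC algorithm has expected risk $O(1/m)$ under i.i.d. sampling. Indeed, if irreducible sets have size at most $h$, then at most $h$ out of any $m+1$ scenarios are violated when individually left out. The usual leave-one-out identity (Gärtner & Welzl, 2001) bounds the expected risk by $h/(m+1)$.

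## 7 Illustrative examples

The first example proves Theorem 2(b). The second shows that the small exponent in Theorem 1 is essentially unavoidable. The third explains why Definition 3 allows batches.

### 7.1 A scenario optimization problem over $\mathbb F_2$

**Example 4 (Cheapest solution of parity equations).** The decisions are the nonzero, finitely supported vectors $\xi=(\xi_0,\xi_1,\dots)$ over $\mathbb F_2$. The cost of $\xi$ is the integer $\sum_i\xi_i2^i$. Each $a\in\mathbb F_2^{\mathbb N}$ defines the constraint $\langle a,\xi\rangle=0$. The algorithm returns the cheapest decision that satisfies its input constraints. This decision always exists and is unique. ◁

**Proposition 3.** *The algorithm in Example 4 is not PAC. Nevertheless, $\tau^+(3)<8$, and $\tau^+(m)\le(2m+4)(3/2)^m$ for all $m$.*

*Proof.* If the coordinates of $a$ are independent uniform bits, every decision has risk $1/2$. Hence the algorithm is not PAC.

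We claim that, for fixed side constraints $K$, fewer than $2^{t+1}$ decisions can result from adding at most $t$ constraints. Let $W_i$ be the space of solutions of $K$ supported on the first $i$ coordinates. The dimensions of the $W_i$ start at zero, increase by at most one at each step, and are unbounded. Choose $i$ with $\dim W_i=t+1$. Any $t$ further equations have a nonzero solution in $W_i$. Solutions of $K$ outside $W_i$ are more expensive, so the optimum lies in $W_i\setminus\{0\}$. This proves the claim.

Fix $K$ and a set $S$ of size $m$. By (1), the traces on $S$ are exactly the sets $F\subseteq S$ with $A(K\cup F)\cap S=F$. If $m=3$ and all subsets were traces, the empty set and the singletons would give four decisions. This contradicts the claim with $t=1$.

Let $N_j$ be the number of traces of size $m-j$. The claim gives $\sum_{j>m/2}N_j\le2^{m/2+1}$.

For $j\le m/2$, count the pairs $(F,K')$ where $F$ is a trace of size $m-j$ and $K'\subseteq F$ has size $m-2j$. Applying the claim with side constraints $K\cup K'$ gives
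$$N_j\binom{m-j}j\le2^{j+1}\binom m{2j}.$$
Since $\binom{2j}j\ge4^j/(2j+1)$, it follows that
$$N_j\le2^{j+1}\frac{\binom mj}{\binom{2j}j}\le2(m+1)\binom mj2^{-j}.$$
The number of traces is therefore at most $2(m+1)(3/2)^m+2^{m/2+1}\le(2m+4)(3/2)^m$. □

**Remark 5.** This example has dVC dimension at most two under all side constraints. Thus, merely adding side constraints to the dVC dimension does not give a PAC criterion. Switches differ from it in that they may *replace* constraints.

The example also shows that conjunctions of bounded length are not enough in Theorem 3. If a constraint may contain up to $k$ equations, single constraints produce fewer than $2^{k+1}$ decisions. The dVC dimension is then still finite, and the algorithm is still not PAC.

### 7.2 The convergence exponent

If $\mathrm{sd}_2(A)<d$, Theorem 1 gives an expected risk of $O(m^{-1/(d2^d)})$ under i.i.d. sampling. For $d\ge5$, the next result with $\alpha=16/2^d$ shows that this exponent is optimal up to a factor $16d$.

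**Proposition 4.** *For every $\alpha\in(0,1)$, there is an algorithm on $X=\{1,2,\dots\}$ with*
$$\mathrm{sd}_k(A)<d_k:=\lceil\log_2(8k/\alpha)\rceil\qquad\text{for all }k,$$
*such that, for all large $m$, the risk after $m$ uniform samples from $[2m]$ is always at least $m^{-\alpha}/16$.*

*Proof.* We use the following consequence of the Lovász local lemma (Alon & Spencer, 2016, Lemma 5.1.1). Consider finitely many events, each event $B$ being determined by $s(B)\ge1$ members of a family of independent variables. Give $B$ the weight $w(B)=2^{s(B)}\Pr[B]$. If the events involving any one variable have total weight at most $1/2$, then all the events can be avoided. Indeed, the product of $1-w(B')$ over the events $B'$ sharing a variable with $B$ is at least $2^{-s(B)}$, which verifies the hypothesis of the local lemma.

A system of switches involves a single input length $n$, so we treat each length separately. For small $n$, and for inputs outside $[2n]^n$, output $X$.

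For large $n$, put $p=n^{-\alpha}/4$. Independently for each $\boldsymbol x\in[2n]^n$, form a set $W(\boldsymbol x)$ by including each element of $[2n]$ absent from $\boldsymbol x$ independently with probability $p$. Set $A(\boldsymbol x)=X\setminus W(\boldsymbol x)$. The sets $W(\boldsymbol x)$ are our independent variables, and we avoid two kinds of events.

1) *The event $|W(\boldsymbol x)|<pn/2$.* There are at least $n$ eligible elements. By Chernoff's bound, the weight of this event is at most $2e^{-pn/8}$.

2) *The event that a given system of $d=d_k$ switches of width $k$ is shattered.* Only $k\le n$ needs consideration, since $d_k$ is nondecreasing. In a shattered system, the outputs at $\boldsymbol u^\emptyset$ and at all $\boldsymbol u^{\{j\}}$ differ from $X$. Hence all its inputs lie in $[2n]^n$. Its $2^d$ inputs and $d$ marked constraints must also be distinct. We consider only systems with these properties.

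Shattering then prescribes $d2^{d-1}$ independent inclusions. The weight is at most
$$2^{2^d}p^{d2^{d-1}}\le(4p)^{d2^{d-1}}\le n^{-4kd}.$$

To specify such an event involving a given input, choose three things for each switch: its state at that input, a list of $k$ positions starting with the marked one (repetitions allowed), and its contents in the other state. This gives at most $(2n^k(2n)^k)^d\le n^{3kd}$ choices when $n\ge4$.

The total weight at each variable is therefore at most
$$2e^{-pn/8}+\sum_{k\ge1}n^{-kd_k},$$
which is below $1/2$ for large $n$. Choose an outcome avoiding all the events. The dimension bounds hold, and the risk is $|W(\boldsymbol x)|/(2n)\ge p/4=n^{-\alpha}/16$. □

### 7.3 Independent scenarios alone give no dichotomy

**Example 5 (Modular check).** Let $X=\mathbb N\times\{0,1\}$, and let $L(n)\ge2$ be a nondecreasing sequence of integers. Let $c(n)$ be a most likely residue, modulo $L(n)$, of a sum of $n$ independent uniform bits.

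Call $\boldsymbol x\in X^n$ *regular* if it has the form $x_i=(i,b_i)$ for all $i$. If $\boldsymbol x$ is regular and $\sum_ib_i\equiv c(n)\pmod{L(n)}$, let $A(\boldsymbol x)=\{x_1,\dots,x_n\}$. Otherwise let $A(\boldsymbol x)=X$. ◁

Residue classes of layers are a standard way to avoid subcubes; see Alon et al. (2007).

**Proposition 5.** *In Example 5, $\mathrm{sd}_1(A)\le1$ and*
$$\frac1{2L(m)}\le R_1(m)\le\frac1{L(m)}+O(m^{-1/3}).$$

*Proof.* Two shattered switches of width one would give two inputs that differ in exactly one position and both pass the check. This is impossible. The lower bound follows by taking $m$ regular entries with uniform bits.

For the upper bound, consider a $(1,m)$-source of length $n\ge m$ whose output is regular with positive probability; otherwise the risk is zero. Let $\eta_j$ be the probability that its $j$-th random entry has the wrong form. Fresh entries of the wrong form contribute at most
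$$\frac1m\Big(\sum_j\eta_j\Big)e^{-\sum_j\eta_j}\le\frac1m$$
to the expected risk. The remaining contribution is at most the expected risk of the source conditioned on being regular.

In that source the bits are independent. Let $\sigma^2$ be the variance of their sum. A fresh entry can be violated only if it differs from the sampled one, so the expected risk is at most $2\sigma^2/m$.

The expected risk is also at most the probability of passing the check. A sum of independent bits has a unimodal law with largest atom $O(1/\sigma)$, so this probability is at most $1/L(n)+O(1/\sigma)$. Use the first bound if $\sigma\le m^{1/3}$, and the second otherwise. □

A large constant $L$ gives a worst-case risk that is eventually small but does not vanish. A slowly increasing $L$ gives arbitrarily slow convergence. Thus neither the zero–one law nor the polynomial rate holds when only $k=1$ is allowed. The example also shows that $\mathrm{sd}_{2k}$ cannot be replaced by $\mathrm{sd}_k$ in the hypothesis of (2).

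## 8 Conclusion

When guarantees must hold under side constraints and bounded batches, the scenario decision algorithms that generalize are exactly those with finite switch dimensions, and they all do so at a polynomial rate. For stable symmetric algorithms with joint constraints, this requirement is equivalent to the ordinary PAC property, and slow internal growth is an exact criterion.

Three questions remain open. The first is the exact critical base in Theorem 2, which lies in $[3^{1/3},3/2]$. The second is whether every stable, symmetric, strongly PAC algorithm has expected risk $m^{-1+o(1)}$ under i.i.d. sampling. The construction in Proposition 4 does not enforce stability. The third is whether Theorem 1 extends to algorithms that may violate some of their sampled constraints.
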